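# Optimal Staged Schedules for Concurrent Stochastic-Duration Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted optimization under a deadline requires dividing $n$ experiments of random duration into stages. The schedule should be met with probability $p$ and should maximize cumulative prior experiments (CPE), which counts the results available when experiments are chosen. For log-concave durations, Azimi, Fern and Fern (2011) compute the best *uniform* schedule, whose stage sizes differ by at most one. We show that this schedule can have CPE zero when $n^2/4-1$ is attainable, and we solve the problem exactly over *all* staged schedules. For each fixed $p$, an explicit list of $O(n^4)$ candidates contains an optimum for every log-concave density. All but $\log_2\log_2 n+O(1)$ stages of this optimum have sizes within one of each other, and this bound is sharp. For $p\ge 1/2$, a binary search already loses less CPE than the number of labs. For arbitrary distributions the exact problem is NP-hard, but the optimal CPE can be reached in polynomial time with safety probability $p^{1+\epsilon}$.

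## 1 Introduction

We consider how to schedule $n$ costly experiments in $l$ labs before a deadline $h$, when the experiments have random durations. In Bayesian optimization, each experiment is chosen using the results of earlier ones. Running many at once saves time, but leaves less information for each choice.

Azimi, Fern and Fern [1] formalized this trade-off. They measure information by cumulative prior experiments (CPE), and ask for a staged schedule of maximum CPE that is met with probability at least $p$. Their Theorem 1 finds, for any log-concave duration density, the uniform such schedule with the most stages. Uniform schedules maximize CPE for a given number of stages. However, a non-uniform schedule can be safe when the uniform one is not, so their theorem leaves the optimization problem open. Later work has studied regret under random evaluation times [9] and best-arm identification under a deadline [12]. To our knowledge, it gives no stronger guarantee for this scheduling problem.

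In this paper we remove the restriction to uniform schedules. Our main result (Theorem 2) is an exact algorithm under the same assumption as [1]. For each fixed $p$, it examines $O(n^4)$ of the $e^{\Theta(\sqrt n)}$ ways to choose stage sizes. It also determines, up to an additive constant, how many exceptional stages an optimal schedule may need (Proposition 2). For $p\ge1/2$, we give a much faster algorithm that loses less than $l$ in CPE (Theorem 1), whereas uniform schedules can lose $l^2/4-1$ (Proposition 1). Section 5 treats distributions that are not log-concave.

We build on several earlier ideas. Harremoës and Topsøe [7] showed that equal masses plus one smaller mass minimize entropy for a given sum of squares, and the schedules of Theorem 1 have this shape. Lemma 2 is a crossing criterion of the kind developed for discrete convex orders by Denuit and Lefèvre [4]. One of our exchanges uses the construction behind Cauchy's lemma on four squares [10]. Two steps are new. We show that the time needed by a schedule obeys such an order (Lemmas 3 and 4), and that polynomially many integer partitions suffice to optimize it exactly (Lemma 5).

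## 2 Problem Setup

Durations are positive and i.i.d. with distribution function $F$. Except in Section 5, they have a log-concave density $f$, which is called $p_d$ in [1]. Fix $0<p<1$ and put $B=\ln(1/p)$.

A *staged schedule* is a sequence $\langle(x_i,d_i)\rangle_{i=1}^N$ with integers $1\le x_i\le l$, $\sum_i x_i=n$ and $\sum_i d_i\le h$. Stage $i$ starts $x_i$ experiments and lasts for time $d_i$. The schedule is *$p$-safe* if
$$\prod_i F(d_i)^{x_i}\ge p,$$
that is, if with probability at least $p$ all experiments finish within their stages. To allow fewer than $n$ experiments, one can repeat our algorithms for each smaller total.

The multiset $x=(x_1,\dots,x_N)$ is the schedule's *profile*. We pad profiles with zeros when convenient, and zeros do not count as stages. With $Q(x)=\sum_i x_i^2$,
$$\mathrm{CPE}(x)=\sum_{j<i}x_ix_j=\frac{n^2-Q(x)}2 .$$
A $p$-safe schedule is *optimal* if it has the largest CPE among all $p$-safe staged schedules. We denote that value by OPT.

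The time needed by a profile is
$$T(x)=\min\Big\{\sum_i d_i:\ \prod_i F(d_i)^{x_i}\ge p\Big\}.$$
The task is thus to minimize $Q(x)$ subject to $T(x)\le h$ and $\max_i x_i\le l$. Computing $T(x)$ is a convex problem, which Lemma 1 reduces to a monotone equation in one variable. We treat it as a primitive, as [1] does with the maximization that sets its durations. Constants in $O_p(\cdot)$ depend only on $p$. All proofs are in Appendix A.

## 3 Overview of General Approach

We first show that uniformity can be costly.

**Proposition 1.** *Let $p\ge1/2$, $k\ge2$, $n=2k$ and $h=1+p^{1/(k-1)}$, with durations uniform on $[0,1]$. For $l\ge k+1$ we have $\mathrm{OPT}\ge n^2/4-1$. If $l=n$, the best $p$-safe uniform schedule has CPE zero. If $l=k+1$, there is no $p$-safe uniform schedule.*

To compare general profiles, we put a price $\lambda>0$ on time. The cost of a stage of real size $t>0$ is
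$$\phi(t)=\min_d\{\lambda d-t\ln F(d)\},$$
and $\phi(0)=0$. Let $d(t)$ be the minimizer, and put
$$u(t)=-\ln F(d(t)),\qquad \psi(t)=t\,(e^{u(t)}-1).$$

**Lemma 1.** *(a) The function $\psi$ is nonnegative, nonincreasing and convex. On $(0,\infty)$, $\phi$ is nonnegative and concave, with $\phi'(t)=u(t)=\ln(1+\psi(t)/t)$.*

*(b) Every profile $y$ has a price $\lambda$ at which $\sum_i y_iu(y_i)=B$. At this price the durations $d(y_i)$ attain $T(y)$, and every profile $x$ satisfies*
$$\lambda\,(T(x)-T(y))\ \ge\ \sum_i\phi(x_i)-\sum_i\phi(y_i).\tag{1}$$

Since $\phi$ is concave, evening out the stages costs time as well as gaining CPE. To decide between profiles of equal CPE, we need a third-order property. Call $\Phi:\mathbb Z_{\ge0}\to\mathbb R$ *regular* if its increments $\Phi(k)-\Phi(k-1)$ form a nonincreasing convex sequence.

**Lemma 2.** *Let $x,y$ be lists of nonnegative integers with equal lengths and equal sums, and put*
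$$H_k=\sum_i(y_i-k)_+-\sum_i(x_i-k)_+\qquad(k\ge0).$$
*Suppose that $Q(y)\ge Q(x)$ and that no negative $H_k$ precedes a positive one. Then $\sum_i\Phi(x_i)\ge\sum_i\Phi(y_i)$ for every regular $\Phi$.*

The cost $\phi$ need not be regular. The next lemma replaces it by functions that are.

**Lemma 3.** *Let $m\ge1$ be an integer with $\psi(m)-\psi(m+1)\le1$. There are regular functions $\Phi$ and $\Phi_0$, both equal to $\phi$ at all integers $k\ge m$, such that:*

- *$\Phi(k)\ge\phi(k)$ for all $k\ge0$;*
- *$\Phi_0(0)=0$, and $\Phi_0$ is a polynomial of degree at most two on $\{0,\dots,m+1\}$.*

## 4 Log-Concave Durations

We begin with a restricted family of schedules that can be searched quickly. We then turn to the exact problem.

### 4.1 Schedules with One Short Stage

For $1\le N<n$ and $1\le b\le\lfloor n/(N+1)\rfloor$, let $W(N,b)$ consist of one stage of size $b$ and a uniform division of the other $n-b$ experiments into $N$ stages. The *chain* lists the one-stage profile $(n)$, followed by all $W(N,b)$ in lexicographic order of $(N,b)$.

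For each $N$, the last $W(N,b)$ is uniform, so the chain contains every uniform profile. Each step along the chain moves one experiment from a largest stage to the short stage, which may be new. Algorithm 1 searches this chain.

---

**Algorithm 1** Computing a $p$-safe schedule with one short stage.

**Input:** $n,l,h$ and $p\ge1/2$

1. Discard the profiles of the chain that have a stage larger than $l$.
2. If the first remaining profile has $T>h$, return null.
3. By binary search, find the last remaining profile $y$ with $T(y)\le h$. Return it with durations attaining $T(y)$.

---

The analysis rests on a regular version of (1).

**Lemma 4.** *Let $p\ge1/2$. For every profile $y$ there are $\lambda>0$ and a regular $\Phi_0$ with $\Phi_0(0)=0$ such that every profile $x$ satisfies*
$$\lambda\,(T(x)-T(y))\ \ge\ \sum_i\Phi_0(x_i)-\sum_i\Phi_0(y_i).$$

Combining this with Lemma 2 shows that no staged schedule can match the CPE of a chain profile in less time.

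**Theorem 1.** *Let $f$ be log-concave and $p\ge1/2$.*

*(a) If $y$ is in the chain and $x$ is any profile of $n$ experiments with $\mathrm{CPE}(x)\ge\mathrm{CPE}(y)$, then $T(x)\ge T(y)$.*

*(b) Algorithm 1 evaluates $T$ only $O(\log n)$ times, and returns a $p$-safe schedule whenever one exists. Its CPE exceeds $\mathrm{OPT}-l$ and is at least that of every $p$-safe uniform schedule.*

### 4.2 Optimal Staged Schedules

We now allow any $p\in(0,1)$. Put $P=\lceil1/p\rceil$ and $C=2880P$. Sort a profile as $1\le x_1\le\dots\le x_N$.

The *head* of the profile consists of the stages $i\le P$ with $x_i<x_1+P$. If $x_1<P$, the next stage, if there is one, also joins the head. The remaining $K\ge0$ stages form the *core*. We write their sizes as
$$a-z_1\le\dots\le a-z_K=a,$$
and call the $z_i$ *deficits*. The profile is *reduced* if its core is empty or satisfies the following conditions.

- **(R1)** Every core stage is larger than $a/4$.
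- **(R2)** Each value $z\ge2$ occurs at most $2z-2$ times among the deficits.
- **(R3)** $z_{i+1}^2\le Cz_i$ for $1\le i\le K-4$.

These conditions do not involve $f$, $h$ or $l$. The key one is (R3), which makes the deficits fall doubly exponentially.

**Lemma 5.** *If a $p$-safe schedule exists, then some optimal schedule has a reduced profile.*

---

**Algorithm 2** Computing an optimal $p$-safe staged schedule.

**Input:** $n,l,h,p$

1. List the reduced profiles $x$ of $n$ experiments with $\max_i x_i\le l$.
2. Keep those with $T(x)\le h$. If there are none, return null.
3. Return one with the smallest $Q(x)$, with durations attaining $T(x)$.

---

Counting the reduced profiles gives our main result.

**Theorem 2.** *For any log-concave $f$ and any $p\in(0,1)$, if a $p$-safe staged schedule exists, Algorithm 2 returns one of maximum CPE among all $p$-safe staged schedules. It uses $O_p(n^4)$ evaluations of $T$ and $O_p(n^5)$ other operations. For some integer $a$, all but $\log_2\log_2n+O_p(1)$ of the returned stages have size $a$ or $a-1$.*

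The constants in this theorem are very large, so Algorithm 1 is the one to use in practice. The number of exceptional stages, however, cannot be improved.

**Proposition 2.** *For every $p\in(0,1)$ and $N\ge2$, there is an instance with shifted exponential durations whose unique optimal profile has $N$ distinct stage sizes, where $N\ge\log_2\log_2n-O(1)$.*

## 5 General Durations

Without log-concavity, exact optimization is hard even when there is only one possible profile.

**Proposition 3.** *For finitely supported $F$ and rational input data, deciding whether a $p$-safe staged schedule exists is NP-hard. This holds with $l=1$, $p\ge1/2$ and $n$ written in unary.*

An arbitrarily small slack in the safety probability removes the difficulty. The method is the standard rounding approach for knapsack problems [8]. Write $F^{-1}(v)=\min\{d:F(d)\ge v\}$.

**Theorem 3.** *Let $F$ be arbitrary and $0<\epsilon\le1$. If a $p$-safe schedule exists, a $p^{1+\epsilon}$-safe schedule with the same $n,l,h$ and with CPE at least OPT can be found with $O(n^6/\epsilon^2)$ arithmetic operations and evaluations of $F^{-1}$.*

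## 6 Summary and Future Work

We solved the staged scheduling problem of [1] exactly for log-concave durations, in polynomial time for each fixed safety level. For $p\ge1/2$, one short stage comes within $l$ of the optimal CPE. Exact optimality can require about $\log_2\log_2n$ exceptional stages, and never requires more.

Our guarantees concern CPE and staged schedules. They do not bound regret on the underlying optimization problem, and they do not compare with online policies. It also remains open whether the exact algorithm can be made polynomial in both $n$ and $\log(1/p)$.

## References

[1] J. Azimi, A. Fern, and X. Z. Fern. Budgeted optimization with concurrent stochastic-duration experiments. In *NIPS*, pages 1098–1106, 2011.

[2] M. Bagnoli and T. Bergstrom. Log-concave probability and its applications. *Economic Theory*, 26:445–469, 2005.

[3] S. Bobkov. Extremal properties of half-spaces for log-concave distributions. *Annals of Probability*, 24:35–48, 1996.

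[4] M. Denuit and C. Lefèvre. Some new classes of stochastic order relations among arithmetic random variables, with applications in actuarial sciences. *Insurance: Mathematics and Economics*, 20:197–213, 1997.

[5] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[6] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[7] P. Harremoës and F. Topsøe. Inequalities between entropy and index of coincidence derived from information diagrams. *IEEE Transactions on Information Theory*, 47:2944–2960, 2001.

[8] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22:463–468, 1975.

[9] K. Kandasamy, A. Krishnamurthy, J. Schneider, and B. Póczos. Asynchronous parallel Bayesian optimisation via Thompson sampling. arXiv:1705.09236, 2017.

[10] M. B. Nathanson. A short proof of Cauchy's polygonal number theorem. *Proceedings of the AMS*, 99:22–24, 1987.

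[11] J.-P. Serre. *A Course in Arithmetic*. Springer, 1973.

[12] B. Thananjeyan, K. Kandasamy, I. Stoica, M. I. Jordan, K. Goldberg, and J. E. Gonzalez. PAC best arm identification under a deadline. arXiv:2106.03221, 2021.

## A Proofs

For log-concave $f$, let $(\alpha,\beta)$ be the interior of its support, so $0\le\alpha<\beta\le\infty$. Put $r=f/F$ on this interval.

### Proposition 1

*Proof.* The profile $(k-1,k+1)$ with durations $(p^{1/(k-1)},1)$ is $p$-safe and has CPE $k^2-1$.

In any schedule we may assume $d_i\le1$. Note that $B<1$. The profile $(k,k)$ requires $d_1d_2\ge p^{1/k}$, so
$$d_1+d_2\ge2e^{-B/(2k)}\ge2-\frac Bk>2-\frac B{k-1}+\frac{B^2}{2(k-1)^2}\ge h.$$
Any $p$-safe schedule has $\sum_i(1-d_i)\le-\sum_i\ln d_i\le B<1$. Three or more stages therefore need time greater than $2>h$. The only remaining uniform profile is $(n)$, which has CPE zero and needs $n$ labs. ∎

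### Lemma 1

*Proof.* (a) The function $I(v)=f(F^{-1}(v))$ is concave on $(0,1)$, since its right derivative $(\ln f)'_+(F^{-1}(v))$ is nonincreasing (see also [3]). Hence $J(s)=sI(1/s)$ is concave and positive on $(1,\infty)$, and so nondecreasing.

We have $r(d)=J(1/F(d))$. As $r=(\ln F)'$ and $\ln F\to-\infty$ at the finite point $\alpha$, the function $J$ is unbounded. By concavity it is then strictly increasing. Let $E$ be its inverse, extended by the value $1$ on $[0,J(1+)]$. Then $E$ is continuous, convex, nondecreasing and unbounded, with $E(0)=1$.

On $(\alpha,\beta)$, the derivative of $\lambda d-t\ln F(d)$ is $\lambda-tr(d)$, which is strictly increasing. So $d(t)$ is the solution of $r(d)=\lambda/t$, or is $\beta$ if there is no solution. The latter requires $\beta<\infty$, since otherwise $r$ is integrable at infinity and tends to zero. In both cases,
$$u(t)=\ln E(\lambda/t),\qquad \psi(t)=t\,\big(E(\lambda/t)-1\big).$$
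Thus $\psi\ge0$. It is convex because it is a perspective of the convex function $E-1$. It is nonincreasing because $(E(s)-E(0))/s$ is nondecreasing.

Finally, $\phi$ is a minimum of nonnegative affine functions of $t$, with the continuous supergradient $u$. So it is nonnegative and concave, with $\phi'=u$.

(b) The sum $\sum_i y_i\ln E(\lambda/y_i)$ increases continuously from $0$ to $\infty$ with $\lambda$, so it equals $B$ at some $\lambda>0$. If durations $d_i$ satisfy the safety constraint for $x$, then
$$\lambda\sum_i d_i+B\ \ge\ \sum_i\big(\lambda d_i-x_i\ln F(d_i)\big)\ \ge\ \sum_i\phi(x_i).\tag{2}$$
Both inequalities are equalities for $x=y$ and $d_i=d(y_i)$. This proves (b). ∎

### Lemma 2

*Proof.* Let $c_k=\Phi(k)-\Phi(k-1)$ and $w_k=c_k-c_{k+1}$. The $w_k$ are nonnegative and nonincreasing, and
$$\Phi(j)=\Phi(0)+jc_1-\sum_{k\ge1}w_k(j-k)_+.$$
Choose $k_0\ge1$ with $H_k\ge0$ for $k<k_0$ and $H_k\le0$ for $k>k_0$. Then
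$$\sum_i\Phi(x_i)-\sum_i\Phi(y_i)=\sum_{k\ge1}w_kH_k\ge w_{k_0}\sum_{k\ge1}H_k=w_{k_0}\frac{Q(y)-Q(x)}2\ge0.\qquad∎$$

### Lemma 3

*Proof.* Take a real $t\ge m$ and an integer $1\le j<t$. Put $A=t+\psi(t)$ and $\theta=1-\psi(t)+\psi(t+1)$. By Lemma 1(a) and the hypothesis, $\theta\in[0,1]$. We have $t+1+\psi(t+1)=A+\theta$, and convexity gives $t-j+\psi(t-j)\ge A-j\theta$.

The function $g(s)=(1-js)(1+s)^j$ is decreasing for $s\ge0$. Also $\theta/A\le1/t$ and $g(1/t)>0$. Therefore
$$\exp\big(u(t-j)+ju(t+1)-(j+1)u(t)\big)\ \ge\ \frac{g(\theta/A)}{g(1/t)}\ \ge\ 1.$$

Let $c_k=\phi(k)-\phi(k-1)$ and $w_k=c_k-c_{k+1}\ge0$. We have $c_k\ge\int_{k-1}^ku$, with equality for $k\ge2$. Taking logarithms above and integrating over $t\in(k-1,k)$ gives
$$c_{k-j}\ge c_k+jw_k\qquad(k\ge m+1,\ 1\le j<k).\tag{3}$$
The case $j=1$ shows that $w_m\ge w_{m+1}\ge\cdots$.

For $w\ge w_{m+1}$, consider the function that equals $\phi$ at all $k\ge m$ and whose $i$th increment, for $1\le i\le m$, is $c_{m+1}+(m+1-i)w$. This function is regular, and has degree at most two on $\{0,\dots,m+1\}$.

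Let $\Phi$ be the function with $w=w_{m+1}$. By (3) with $k=m+1$, its first $m$ increments are at most those of $\phi$. Since the two functions agree at $m$, we get $\Phi\ge\phi$. In particular $\Phi(0)\ge0$. Increasing $w$ until the value at $0$ is zero gives $\Phi_0$. ∎

### Lemma 4

*Proof.* We first establish a scaling inequality:
$$\rho\,r(\rho d)\le r(d)\qquad\text{whenever }\alpha<d<\rho d<\beta\text{ and }\rho F(d)>1.\tag{4}$$
Put $\gamma=f(\rho d)/f(d)$. For $\alpha<s\le d$, the slope of $\ln f$ over $[s,\rho s]$ is at least its slope over $[d,\rho d]$. Hence
$$f(\rho s)\ge\gamma^{s/d}f(s)\ge\min(1,\gamma)f(s).$$
Integration gives $F(\rho d)\ge\rho\min(1,\gamma)F(d)$. Since $\rho F(d)>1$, we must have $\gamma<1$. Then $F(\rho d)\ge\rho\gamma F(d)$, which is (4).

Now let $\lambda$ be the price of $y$. For every stage of $y$,
$$1+\psi(y_i)\le(1+\psi(y_i)/y_i)^{y_i}\le1/p\le2.$$
Let $m$ be the least positive integer with $\psi(m)\le1$. Then all $y_i\ge m$, and Lemma 3 supplies $\Phi_0$ with $\Phi_0(y_i)=\phi(y_i)$.

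Under the safety constraint, a stage of size $j$ and duration $d$ has $F(d)\ge2^{-1/j}\ge j/(j+1)$. We show that for every such stage,
$$V:=\lambda d-j\ln F(d)\ \ge\ \Phi_0(j).$$
We can then replace $\phi$ by $\Phi_0$ in (2), still with equality for $y$, and the lemma follows.

The claim is immediate for $j\ge m$, so let $j<m$. Then $\psi(j)>1$, so $F(d(j))<j/(j+1)$ and $d>d(j)$. Put $\rho=(m+1)/j$, so that $\rho F(d)>1$. If $\rho d<\beta$, then (4) gives
$$r(\rho d)\le r(d)/\rho<\lambda/(m+1),$$
and hence $d(m+1)\le\rho d$. If $\rho d\ge\beta$, the same conclusion is trivial.

Use first $d$ and then $d(m+1)$ as trial durations in the definition of $\phi(m)$. This gives
$$\frac Vj-\frac{\phi(m)}m\ \ge\ \frac{(m-j)\lambda d}{jm}\ \ge\ \frac{(m-j)\lambda\,d(m+1)}{m(m+1)}\ \ge\ (m-j)\Big(\frac{\phi(m)}m-\frac{\phi(m+1)}{m+1}\Big).$$
Since $\Phi_0(k)/k$ is affine on $\{1,\dots,m+1\}$, the last expression equals $\Phi_0(j)/j-\phi(m)/m$. Thus $V\ge\Phi_0(j)$. ∎

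### Theorem 1

*Proof.* (a) The case $y=(n)$ is included below by taking $N=1$ and $b=0$. Let $y=W(N,b)$ and $a=\lfloor(n-b)/N\rfloor$. Let $X_k$ and $Y_k$ count the stages of size at least $k$ in $x$ and $y$. Then $Y_k\le N+1$ for all $k\ge1$, $Y_k\ge N$ for $k\le a$, and $Y_k=0$ for $k>a+1$.

The differences $D_k=X_k-Y_k$ never show the signs $-,+,-$ at indices $i<j<k$. Indeed, $D_k<0$ forces $j\le a$, and then $D_i<0$ gives $X_j\le X_i\le N\le Y_j$.

Pad $x$ and $y$ to equal length. In Lemma 2 we have $H_0=0$, $H_k-H_{k-1}=D_k$, and $H_k=0$ for large $k$. A negative $H_k$ followed by a positive one would produce the excluded signs. Since $Q(y)\ge Q(x)$, Lemmas 2 and 4 give $T(x)\ge T(y)$.

(b) The step that produces $W(N,b)$ moves an experiment from a stage of size $a+1$ to one of size $b-1$. It raises CPE by $a+1-b\in[1,a]$ and does not increase the largest stage size.

So the profiles that respect the lab limit form a final segment of the chain, on which each step gains less than $l$. By (a), $T$ is nondecreasing along the chain. The chain has at most $n^2$ members, so binary search takes $O(\log n)$ evaluations.

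The profile with $\lfloor n/l\rfloor$ stages of size $l$, and any remainder in one further stage, belongs to the chain. It has the largest $Q$ of all profiles respecting the lab limit, so it is the first member of the segment. By (a), it also has the smallest $T$ of all those profiles. Thus null is returned only if no $p$-safe schedule exists.

If the returned $y$ is last in the chain, it is optimal. Otherwise its successor $y^+$ has $T(y^+)>h$, and (a) gives
$$\mathrm{OPT}<\mathrm{CPE}(y^+)<\mathrm{CPE}(y)+l.$$
The comparison with uniform schedules holds because they all lie in the chain. ∎

### Lemma 5

*Proof.* Among optimal profiles, choose $x$ to be lexicographically smallest after padding with zeros to length $n$ and sorting increasingly. We may assume its core is nonempty. Let $m=a-z_1$ be the smallest core size.

For each condition that fails, we replace some stages by a list of the same length and sum, with entries between $0$ and $a$. The replacement will not increase $T$ or $Q$, and its smallest entry will be smaller than every replaced entry. This contradicts the choice of $x$.

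**Condition (R1).** Suppose $m\le a/4$, and fix durations attaining $T(x)$. Since $2^{-P}\le p$, fewer than $P$ stages have $F(d_i)<1/2$, and none of these has size $P$ or more.

By construction, either the head has at least $P$ stages or its last stage has size at least $P$. In both cases, the head and the first core stage together include two stages with $F(d_i)\ge1/2$. Call their sizes $s,t\le a/4$ and their durations $d,d'$. Put $e=1-F(d)$ and $e'=1-F(d')$.

A log-concave density has a log-concave survival function [2]. As $1-F(0)=1$, this gives $1-F(d+d')\le ee'$. Since $e,e'\le1/2$,
$$F(d+d')^2\ge1-2ee'\ge\max\{F(d),F(d')\}.$$
Hence $F(d+d')^{2s+t}\ge F(d)^sF(d')^t$.

Replace $(s,t,a)$ by $(0,2s+t,a-s)$. The merged stage gets duration $d+d'$, and the last stage keeps its duration. The total time is unchanged and safety is preserved. The change in $Q$ is $2s(2s+2t-a)\le0$, a contradiction.

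**Replacements within the core.** Suppose that $y$ is obtained from $x$ by replacing only core stages, and take $\lambda$ to be the price of $y$. Since $y$ contains the head of $x$,
$$\prod_{i\in\text{head}}(1+\psi(x_i))\le\prod_{i\in\text{head}}e^{x_iu(x_i)}\le P .$$
Thus the values of $\psi$ on the head sum to at most $P$, and in particular $\psi(m)\le P$.

If the head has at least $P$ stages, then $\psi(m)\le1$. Otherwise $m\ge x_1+P$, and convexity gives $\psi(m)-\psi(m+1)\le\psi(x_1)/P\le1$. Lemma 3 therefore applies in both cases.

Its function $\Phi$ equals $\phi$ on the old entries and is at least $\phi$ on the new ones. By (1), we conclude that $T(y)\le T(x)$ whenever the old and new lists satisfy the hypotheses of Lemma 2.

**Condition (R2).** Suppose the core has $2z-1$ stages of size $b=a-z$, where $z\ge2$. Replace them and one stage of size $a$ by

- $z-1$ entries equal to $b-1$,
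- $z$ entries equal to $b+1$,
- one entry equal to $a-1$.

The sum and the sum of squares are unchanged. We have $H_b=z-1$, $H_k=-1$ for $b<k<a$, and $H_k=0$ otherwise. So Lemma 2 applies, a contradiction.

**Condition (R3).** Suppose it fails at $i$. Let $s_0\le\dots\le s_4=a$ be the sizes of core stages $i,i+1,i+2,i+3,K$. Put $Z=a-s_0$ and $z=a-s_1$, so that $z^2>CZ$. Then $Z\ge z>C$, and (R1) gives $s_0>Z/3>960P$.

Let $\mu$ and $\sigma^2$ be the mean and variance of these five numbers. Their range is $Z$, so $Z/4<\sigma\le Z/2$. Put
$$S=5\mu,\qquad Q_5=\sum_js_j^2=5\mu^2+5\sigma^2,$$
and define
$$V(t)=Q_5-t^2-\frac{(S-t)^2}4=5\sigma^2-\frac54(\mu-t)^2.$$
If five numbers have sum $S$ and sum of squares $Q_5$, and one of them is $t$, then $V(t)$ is the sum of squared deviations of the other four from their own mean.

For $t\le\mu-2\sigma+2$ we have $V(t)\le10\sigma\le5Z$. On the other hand, $V(s_0)\ge z^2/2>5Z$. Hence $s_0>\mu-2\sigma+2$.

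Let $t_0$ be the least integer with $t_0\ge\mu-2\sigma$ and $S-t_0$ odd. Then $t_0<s_0$ and $0\le V(t_0)\le5Z$.

*Case 1: $t_0<0$.* Here $2\sigma\ge\mu+1$, so $Q_5>S^2/4+1$. Replace the five stages by a zero and a uniform division of $S$ into four stages. The new sum of squares is at most $S^2/4+1$. Also $aS\ge Q_5$ gives $a>S/4$, so no new entry exceeds $a$.

At the price of the new profile, put $\psi_0=\psi(s_0)\le P$. Since $\psi$ is nonincreasing and $a<4s_0$,
$$\phi(a)-\phi(s_0)\le\int_{s_0}^a\frac{\psi_0}t\,dt\le\psi_0\ln4 .$$
Using $\ln(1+v)\ge v/(1+v)$ and $s_0>960P$, we also have
$$\phi(s_0)\ge\int_0^{s_0}\ln\Big(1+\frac{\psi_0}t\Big)dt\ge\int_0^{s_0}\frac{\psi_0}{t+P}\,dt\ge3\psi_0\ln4 .$$
Thus $4\phi(s_0)\ge3\phi(a)$. The old stages cost at least $4\phi(s_0)+\phi(a)\ge4\phi(a)$, while the new ones cost at most $4\phi(a)$. By (1), $T$ does not increase, a contradiction.

*Case 2: $t_0\ge0$.* Both $S'=S-t_0$ and $Q'=Q_5-t_0^2$ are odd. So $4V(t_0)=4Q'-S'^2$ is a nonnegative integer congruent to $3$ modulo $8$. By the three-square theorem [11], every such integer is a sum of three odd squares, say $\xi_1^2+\xi_2^2+\xi_3^2$.

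Choose the sign of $\xi_3$ so that $4$ divides $S'+\xi_1+\xi_2+\xi_3$. The four numbers
$$(S'\pm\xi_1\pm\xi_2\pm\xi_3)/4$$
with an even number of minus signs are then integers, with sum $S'$ and sum of squares $Q'$. Sort them as $t_1\le\dots\le t_4$. Each lies within $R=\sqrt{5Z}$ of their mean
$$\bar t=\mu+(\mu-t_0)/4\le\mu+\sigma/2 .$$
Our choice of $C$ gives $z>24R$.

We next bound $a-\bar t$. Put $e_j=a-s_j$ and $\nu=a-\mu$. Then
$$4\nu^2-\sigma^2=\frac25\sum_{j<j'}e_je_{j'}\ge\frac25Z(5\nu-Z)\ge z\nu,$$
because $Z$ and $5\nu-Z$ are both at least $z$, and one of them is at least $5\nu/2$. It follows that $\sigma\le2\nu-z/4$, and so
$$a-\bar t\ge\nu-\sigma/2\ge z/8>3R.\tag{5}$$
Also $\bar t-t_0\ge\mu-t_0>2\sigma-2>Z/4>R$. Therefore $0\le t_0<t_1\le t_4<a$.

Replace $(s_0,\dots,s_4)$ by $(t_0,\dots,t_4)$. This preserves the sum and the sum of squares, so it remains to check the signs in Lemma 2. By (5),
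$$\sum_{j=1}^4(t_j-t_1)=4(\bar t-t_1)\le(\bar t-t_1)+3R\le a-t_1 .$$
As $k$ increases from $t_1$, the sum $\sum_j(t_j-k)_+$ falls at rate at least one until it vanishes. Hence it is at most $(a-k)_+$, and $H_k\le0$ for all $k\ge t_1$.

For $k\le t_0$ we have $H_k=0$. On $[t_0,t_1]$, the sequence $H_k$ is an affine function minus a convex one. It is therefore concave there, and once negative it stays negative. Lemma 2 applies, giving the last contradiction. ∎

### Theorem 2

*Proof.* Optimality follows from Lemma 5. It remains to count and list the reduced profiles.

There are $O_p(n)$ possible heads. If $x_1\ge P$, we choose $x_1$ and at most $P$ offsets below $P$. If $x_1<P$, all head stages but one are smaller than $2P$. The head and the deficits determine $a$, since the sizes sum to $n$. So it suffices to show that there are $O_p(n^3)$ deficit sequences.

By (R1), $a<4n/K$ and $z_1<M:=3n/K$. Induction using (R3) gives
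$$z_i\le CM^{2^{1-i}}\qquad(1\le i\le K-3).$$
Such a $z_i$ has at most $2CM^{2^{1-i}}$ possible values. Put $i_0=1+\lceil\log_2\log_2(3n)\rceil$, and note that $(2C)^{i_0}=(\log n)^{O_p(1)}$. We distinguish three ranges of $K$.

- **$K\le4$.** Since $z_K=0$, there are $O(n^3)$ sequences.
- **$5\le K<i_0+3$.** Both $z_{K-2}$ and $z_{K-1}$ are at most $z_{K-3}$. The exponents of $M$ add up to $2+2^{4-K}\le5/2$. This range contributes $n^{5/2}(\log n)^{O_p(1)}$ sequences.
- **$K\ge i_0+3$.** The first $i_0$ deficits have at most $(2C)^{i_0}M^2$ choices. The remaining deficits are at most $z_{i_0}\le2C$. By (R2), they have $O_p(K)$ choices, because only the multiplicities of $0$ and $1$ are unbounded. Summing $K(3n/K)^2$ over $K\le n$, this range contributes $n^2(\log n)^{O_p(1)}$ sequences.

The total is $O_p(n^3)$. The count is an explicit enumeration, and each resulting profile can be built and checked in $O_p(n)$ operations.

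The same bounds show that at most $i_0+O_p(1)$ deficits exceed $1$. Since the head has at most $P+1$ stages, the last assertion follows. ∎

### Proposition 2

*Proof.* Put $Z_1=0$, $Z_N=6N^2(Z_{N-1}+1)^2$ and $y=(-Z_N,\dots,-Z_1)$. We claim that every integer list $x$ with the same length and sum as $y$, and with $Q(x)\le Q(y)$, satisfies
$$G(t):=\sum_i(t-y_i)_+^2-\sum_i(t-x_i)_+^2\ \ge\ 0\qquad\text{for all real }t.$$

We use induction on $N$, the case $N=1$ being trivial. Put $\delta=Z_{N-1}+1$ and $Z=Z_N$. Since $Q(y)\le Z^2+N\delta^2<(Z+1)^2$, all $x_i\ge-Z$. If some $x_i=-Z$, delete that entry from both lists and apply the induction hypothesis. So assume all $x_i\ge1-Z$.

Equality of the sums gives
$$G(t)=Q(y)-Q(x)+\sum_i(x_i-t)_+^2-\sum_i(y_i-t)_+^2 .$$
This is nonnegative for $t\ge0$. For $-\delta\le t<0$, it is at least $Q(y)-Q(x)+A-N\delta^2$, where $A=\sum_i(x_i)_+^2$. This suffices if $A\ge N\delta^2$.

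Otherwise, the positive entries of $x$ sum to at most $N\delta$. The negative entries then have total absolute value at most $Z+2N\delta$, and each has absolute value at most $Z-1$. By majorization [6], $Q(x)-A\le(Z-1)^2+(2N\delta+1)^2$. Therefore
$$G(t)\ge2Z-1-(2N\delta+1)^2-N\delta^2>0.$$

Finally, $G=0$ for $t\le-Z$. On $[-Z,-\delta]$, the derivative $G'$ is concave and starts at zero. So the minimum of $G$ on this interval is at an endpoint, and the claim follows.

The claim is invariant under translation. Add $(N+1)Z$ to each entry of $y$, and let $n=l$ be the new sum. Then $n\ge N^2Z$, and
$$Q(y)\le n^2/N+NZ^2<n^2/(N-1).$$
So every profile with fewer than $N$ stages has smaller CPE than $y$.

Let durations be $\kappa$ plus a unit exponential, and put $h=T(y)$. We have $h=N\kappa+O(1)$ as $\kappa\to\infty$. So for large $\kappa$, no profile with more than $N$ stages is $p$-safe within the horizon.

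For this distribution $\psi\equiv\lambda$, so $\phi'''(t)=t^{-2}-(t+\lambda)^{-2}>0$ and $\phi''(t)\to0$ as $t\to\infty$. If $x\ne y$ has $N$ stages and $Q(x)\le Q(y)$, then $G\not\equiv0$. Integration by parts gives
$$\sum_i\phi(x_i)-\sum_i\phi(y_i)=\frac12\int_0^\infty G(t)\,\phi'''(t)\,dt>0 .$$
By (1), $T(x)>h$. Thus $y$ is the unique optimal profile. Its $N$ entries are distinct, and the recurrence for $Z_N$ gives $\log n=O(2^N)$. ∎

### Proposition 3

*Proof.* We reduce from the NP-complete Subset Sum problem [5]. Take positive integers $s_1,\dots,s_n$ with $n\ge2$, and a target $1\le S\le\sum_is_i$. Put $M=1+n\sum_is_i$. The atoms of $F$ are $M(n+1)^i$ and $M(n+1)^i+s_i$ for $1\le i\le n$. Set
$$h=M\sum_{i=1}^n(n+1)^i+S .$$

Consider $n$ atoms chosen with repetition. Their $s_i$ terms total less than $M$, and each power of $n+1$ occurs at most $n$ times. So they sum to $h$ exactly when each power occurs once and the chosen $s_i$ sum to $S$.

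Let $A$ be the largest atom and $\eta=1/(2n^2A^2)$. Set $F(t)=1-\eta(A-t)$ at each atom $t$. Take $l=1$ and $p=1-\eta(nA-h)\in[1/2,1)$.

A schedule has $n$ stages of size one, and we may round their durations down to atoms. With the integer $D=nA-\sum_id_i$,
$$1-\eta D\le\prod_iF(d_i)\le1-\eta D+\eta^2D^2/2<1-\eta(D-1).$$
So the safety constraint holds exactly when $\sum_id_i\ge h$. Together with the horizon, this requires $\sum_id_i=h$, which is possible exactly when the Subset Sum instance has a solution. ∎

### Theorem 3

*Proof.* Put $\eta=\epsilon B/n$ and $G=n+\lfloor n/\epsilon\rfloor$. A stage of size $k\le\min(l,n)$ may receive $j\in\{1,\dots,G\}$ units of risk. It then gets duration $F^{-1}(e^{-j\eta/k})$, and is completed on time with probability at least $e^{-j\eta}$.

By dynamic programming on the last stage, compute the least total duration for each number of experiments $s\le n$, sum of squares $q\le n^2$, and number of units $g\le G$. There are $O(n^3G)$ states, each with $O(nG)$ transitions.

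Among the states with $s=n$ and duration at most $h$, return a schedule with the smallest $q$. Its safety probability is at least $e^{-G\eta}\ge p^{1+\epsilon}$.

Now take any $p$-safe schedule, and give its $i$th stage
$$j_i=1+\lfloor-x_i\ln F(d_i)/\eta\rfloor$$
units. These total at most $G$, and the resulting durations are at most the $d_i$. Its profile is therefore among those the algorithm considers, so the returned CPE is at least OPT. ∎
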